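# Fairness constraints help exact inference up to a sharp limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bello and Honorio added $k$ statistical parity constraints to the semidefinite relaxation for recovering binary labels from noisy edges, and argued that the constraints make exact recovery more likely. We determine how large this effect can be.

From the degrees and the edge noise we define a number $t^*$. When $t^*$ has order $\log n$, we show that the relaxation fails with probability at least
$$(1-o(1))\min\{1,\;n^{1-o(1)}e^{-t^*}/(k+1)\}^{k+1}.$$
This holds on every graph with comparable maximum and average degrees, for all attributes whose span has coherence at most $1/2$. The constant $1/2$ is sharp.

We also construct attributes that attain the resulting threshold on expanders and, once $k$ is large enough, without any expansion. On regular expanders, $k=o(\log n)$ constraints can raise the failure probability to the power $k+1$ and no further. On irregular expanders, one constraint can move the recovery threshold, and the next $n^{o(1)}$ cannot move it again.

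## 1 Introduction

In structured prediction, many labels are inferred jointly from local measurements. A basic model, due to Globerson et al. [9], places a binary label on each node of a known graph and reports one noisy product of labels for each edge. Exact inference asks for all the labels, and the standard tool is a semidefinite programming (SDP) relaxation.

Without constraints this problem is well studied. Sufficient conditions in terms of expansion appear in [1, 4], and the sharp threshold for Erdős–Rényi graphs appears in [11]. Information-theoretic limits are studied in [13], a stronger relaxation in [6], and side information on individual nodes in [8]. The recent work [10] computes exponents for the size of the SDP error with many communities, which is a different quantity from the failure probability.

Bello and Honorio [5] assumed that the true labeling satisfies statistical parity for $k$ attributes, and imposed these equations in the SDP. Their bound on the failure probability has an extra term that reflects the constraints. For every $k$, this term is at most the gap $\Delta$ between the second and third Laplacian eigenvalues, so it vanishes on complete and complete bipartite graphs. They give no lower bound.

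**Contributions.** We ask how small the failure probability of their SDP can be over all choices of $k$ attributes.

- Theorem 1 gives a lower bound that needs no expansion. It holds even if the attributes are designed with knowledge of the graph and the labels.
- Theorem 2 constructs attributes that match the threshold. They also match the error exponent on regular expanders, and on irregular ones when $k$ grows.
- Proposition 1 shows that a fixed number of Gaussian attributes achieves neither gain.

To our knowledge, neither the optimal threshold nor the optimal exponent was known. Several ingredients come from earlier work. The use of two unreliable nodes to defeat one balance constraint appears in [2], and the extra dual freedom from such a constraint is used in [11, 14]. The first step of Lemma 2 is due to Saunderson et al. [15]. Lemma 3 uses an $\varepsilon$-net argument [12], and we apply Helly's theorem as in the theory of random convex programs [7].

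## 2 Notation and problem formulation

Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$. We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, $e_v$ for a coordinate vector, and $\mathrm{KL}$ for the divergence between Bernoulli laws. Vector inequalities are entrywise.

**Problem definition.** Let $G$ be a connected graph on $[n]$ with adjacency matrix $A_G$, degree vector $\mathbf d=(d_v)$, maximum degree $d$ and average degree $\bar d$. Let $\bar y\in\{\pm1\}^n$ be the true labeling. Independently for each edge, $X_{uv}=-\bar y_u\bar y_v$ with probability $p<1/2$, and $X_{uv}=\bar y_u\bar y_v$ otherwise. The other entries of $X$ are zero.

**Statistical parity.** The attributes $a_1,\dots,a_k\in\mathbb R^n$ satisfy $\langle a_i,\bar y\rangle=0$ and are fixed before the noise is drawn. The relaxation of [5] is
$$\max_Y\ \langle X,Y\rangle\quad\text{subject to}\quad Y_{vv}=1\ \ (v\in[n]),\qquad a_i^\top Ya_i=0\ \ (i\in[k]),\qquad Y\succeq0.\tag{1}$$
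It *fails* unless $\bar y\bar y^\top$ is its unique optimum. Node observations serve in [5] only to fix the global sign, so we omit them.

**Definition 1 (Coherence).** The coherence of a subspace is the largest diagonal entry of its orthogonal projection. We let $P^*_k$ be the infimum of the failure probability over all $k$ attributes whose span has coherence at most $1/2$.

If $h$ nodes, including $v$, share the same attribute values, then the projection $P$ satisfies $P_{vv}=\sum_uP_{uv}^2\ge hP_{vv}^2$, so $P_{vv}\le1/h$. The coherence condition therefore holds whenever nobody is uniquely identified by their attributes.

**Change of signs.** Replace $X$ by $S_{uv}=X_{uv}\bar y_u\bar y_v$, and let $\mathcal A$ be the span of the vectors $\bar y\circ a_i$. This preserves coherence and failure. Now the truth is $\mathbf 1$, the edge signs are i.i.d., and $\mathcal A\perp\mathbf 1$. The parity constraints say that $\operatorname{range}(Y)\subseteq\mathcal A^\perp$. We work in these coordinates and call the entries of $z=S\mathbf 1$ the *margins* of the nodes.

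**Remark 1.** No lower bound is possible if $1/2$ is replaced by a larger constant. Let $\mathcal A$ be spanned by $g=(-N-n+2,\,N,\,1,\dots,1)$, whose coherence tends to $1/2$ as $N\to\infty$. For feasible $Y$, the equation $(Yg)_1=0$ and the bounds $Y_{1v}\le1$ force $Y_{1v}=1$ for all $v$. Thus $\mathbf 1\mathbf 1^\top$ is the only feasible matrix.

**Definition 2 (Critical level).** For $j\ge1$ and $t\ge0$, let
$$\ell(j,t)=\min\{\,j(1-2s):\ p\le s\le1,\ \ j\,\mathrm{KL}(s\|p)\le t\,\},\qquad \Phi(t)=\frac1n\sum_v\ell(d_v,t).$$
The critical level $t^*$ is the zero of $\Phi$.

Roughly, $\ell(j,t)$ is the lowest margin that a node of degree $j$ reaches with probability $e^{-t}$. The function $\Phi$ is continuous, convex and nonincreasing. It starts positive and ends at $-\bar d$, so its zero is unique.

Put $\theta=1-2p$ and $I=\mathrm{KL}(\tfrac12\|p)=-\tfrac12\log(1-\theta^2)$. Then
$$\bar d\,I\le t^*\le d\,I.\tag{2}$$
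For the upper bound, $s=1/2$ is feasible for every node at $t=dI$. For the lower bound, the minimizers $s_v$ at $t^*$ have degree-weighted mean $1/2$, so convexity gives $nt^*\ge\sum_vd_v\mathrm{KL}(s_v\|p)\ge n\bar dI$.

**Standing assumptions.** As $n\to\infty$, the noise $p$ stays bounded away from $0$, and
$$d=O(\bar d),\qquad \frac{t^*}{\log n}\to\alpha\in(0,\infty),\qquad k+1=n^{\kappa+o(1)}\ \text{ with }\kappa\in[0,1),\qquad k=o(\theta n).$$
We write $\tau=\theta d$ for the scale of the margins. By (2),
$$\tau^2/d=\Theta(\log n),\qquad d\ge\tau=\Omega(\log n),\qquad \theta n=\Omega(\sqrt{n\log n}).\tag{3}$$
The regime thus runs from logarithmic degrees with constant noise to complete graphs with $p\to1/2$. The condition $k=o(\theta n)$ is automatic if $k\le\sqrt n$ or if $p$ is constant.

## 3 The largest effect of statistical parity constraints on exact recovery

We begin with some properties of $\ell$.

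**Lemma 1.** Let $Z_j$ be a sum of $j$ independent edge signs, and let $t>0$.

1. The minimizer $s$ in $\ell(j,t)$ satisfies $2(s-p)\le\sqrt{2t/j}$. Hence $|\ell(d_v,t)|=O(\tau)$ for $t=O(\log n)$.
2. If $j'\ge j$, then $\ell(j',t)\le\ell(j,t)+j'-j$.
3. There is $\sigma=\sigma(j,t)>0$ with $\mathbb E\exp\big((\ell(j,t)-1-Z_j)/\sigma\big)\le e^{-t}$.
4. For fixed $\varepsilon\in(0,1)$, there is a constant $\gamma>0$ with $\Phi((1-\varepsilon)t^*)\ge4\gamma\tau$ and $\Phi((1+\varepsilon)t^*)\le-4\gamma\tau$.

*Proof.* Part 1 follows from Pinsker's inequality and (3). For part 2, the value $(js+(j'-j)p)/j'$ is feasible for $\ell(j',t)$ by convexity.

For part 3, if $s=1$ then $Z_j\ge\ell(j,t)$ always, and $\sigma=1/t$ works. Otherwise $j\,\mathrm{KL}(s\|p)=t$. Define $\sigma$ by $e^{2/\sigma}=s(1-p)/(p(1-s))$. The likelihood ratio of noise $s$ to noise $p$ equals $\exp(t+(\ell(j,t)-Z_j)/\sigma)$. It has mean one, which gives the claim.

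For part 4, let $t_1=\max\{2t^*,\,d\,\mathrm{KL}(1-p\|p)\}$. Then $t_1=O(t^*)$ and $\Phi(t_1)\le-\theta\bar d$. The line through $(t^*,0)$ and $(t_1,\Phi(t_1))$ therefore has slope $-\Omega(\tau/t^*)$. By convexity, $\Phi$ lies above this line on $[0,t^*]$ and below it on $[t^*,t_1]$. ∎

### 3.1 A lower bound for all attributes

The next lemma describes what the constraints can do. They can shift margin between nodes, in only $k$ directions, while adding almost none in total.

**Lemma 2.** Suppose that $\mathcal A$ has coherence at most $1/2$. There are an affine space $\mathcal B\subseteq\mathbb R^n$ of dimension at most $k$ and weights $\omega\in[0,4]^n$, depending only on $G$ and $\mathcal A$, such that:

1. $\sum_v|\omega_v-1|\le6k$, and $\langle\omega,\beta\rangle\le24dk$ for every $\beta\in\mathcal B$.
2. If $\mathbf 1\mathbf 1^\top$ is optimal in (1), then $z+\beta\ge0$ for some $\beta\in\mathcal B$.

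*Proof.* Let $P$ and $Q$ be the projections onto $\mathcal A$ and $\mathcal A^\perp$. Put $\mu_v=P_{vv}$ and $R=Q\circ Q$. Then $\sum_v\mu_v\le k$, and
$$R_{vv}=(1-\mu_v)^2\ge\tfrac14,\qquad \sum_{u\ne v}R_{uv}=\mu_v(1-\mu_v)\le\tfrac14 .$$

*The weights.* Following [15, Theorem 4.2], we look for a feasible matrix of the form $Y_0=Q\operatorname{diag}(\omega)Q$. The map
$$\omega\mapsto\Big(\big(1-\textstyle\sum_{u\neq v}R_{uv}\omega_u\big)/R_{vv}\Big)_{v\in[n]}$$
sends $[0,4]^n$ into itself. By Brouwer's theorem it has a fixed point $\omega$, which satisfies $R\omega=\mathbf 1$. Hence $Y_0$ has unit diagonal. Moreover,
$$1-4\mu_v\le\omega_v\le(1-\mu_v)^{-2}\le1+6\mu_v,$$
which gives the bound on $\sum_v|\omega_v-1|$.

We claim that $Y_0$ is positive definite on $\mathcal A^\perp$. If $\omega_v=0$, the fixed point equation forces $\mu_v=1/2$, and it forces $\omega_u=4$ for every $u\ne v$ with $P_{uv}\ne0$. Suppose $x\in\mathcal A^\perp$ and $x^\top Y_0x=0$. Then $x$ is supported on nodes of weight zero, and at each such node $0=(Px)_v=x_v/2$. So $x=0$.

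*Duality.* Problem (1) is therefore strictly feasible as a program over positive semidefinite forms on $\mathcal A^\perp$. By strong duality, there is $\nu\in\mathbb R^n$ such that $Q(\operatorname{diag}\nu-S)Q\succeq0$ and $\sum_v\nu_v$ is the optimal value.

If $\mathbf 1\mathbf 1^\top$ is optimal, this form vanishes at $\mathbf 1$, so $Q(\nu-z)=0$. Thus $b=\nu-z$ lies in $\mathcal A$. Let $L=\operatorname{diag}(z)-S$. The diagonal of $Q(L+\operatorname{diag}b)Q$ is nonnegative, which means
$$(QLQ)_{vv}+(Rb)_v\ge0\quad\text{for all }v.$$

*Removing the projection.* We have $(QLQ)_{vv}=z_v-2(LP)_{vv}+(PLP)_{vv}$. Since $|P_{uv}|\le(\mu_u+\mu_v)/2$ and $\|L\|\le2d$, this is at most $z_v+\zeta_v$, where
$$\zeta_v=5d\mu_v+\sum_{u\sim v}\mu_u,\qquad \sum_v\zeta_v\le6dk.$$
Take $\mathcal B=\{\zeta+Rb:b\in\mathcal A\}$, which gives part 2. Finally,
$$\langle\omega,\zeta+Rb\rangle=\langle\omega,\zeta\rangle+\langle\mathbf 1,b\rangle\le24dk.\qquad∎$$

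A *transversal* of a family of sets is a set that meets every member. We now bound the chance that the nodes of low margin form one.

**Lemma 3.** Fix $\gamma,\delta>0$, and let $t=\Theta(\log n)$. Let $\mathcal H$ be a family of at most $(n+1)^k$ subsets of $[n]$, each of size at least $\delta n$. Suppose that every transversal of $\mathcal H$ contains one of size at most $j$. Then
$$T=\{v:\ z_v\le\ell(d_v,t)+2\gamma\tau\}$$
is a transversal with probability at least $(1-o(1))\min\{1,\,n^{1-\kappa-o(1)}e^{-t}\}^{j}$, uniformly in $\mathcal H$ and $j$.

*Proof.* We first pass to a subset on which the margins are conditionally independent. Let $U$ contain each node independently with probability $\rho=1/\log n$. Reveal $U$ and the signs of the edges inside it. For $v\in U$, let $d_v^U$ and $z_v^U$ be the number and the sum of the revealed signs at $v$.

Call $v\in U$ *typical* if $d_v^U\le\sqrt\rho\,d$ and $z_v^U\le\gamma\tau$. By the Markov and Chebyshev inequalities, a node of $U$ is atypical with probability at most $\sqrt\rho+O(d/\tau^2)=o(1)$. So, with probability $1-o(1)$, at most $\delta\rho n/4$ nodes are atypical.

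By the Chernoff bound, $|U\cap H|\ge\delta\rho n/2$ for all $H\in\mathcal H$, except with probability $(n+1)^ke^{-\delta\rho n/8}=o(1)$. Condition on an outcome with both properties. Every $H$ then has at least $\delta\rho n/4$ typical nodes.

*One node.* The sums $z_v-z_v^U$, for $v\in U$, use disjoint sets of unrevealed edges and are independent. Fix a typical $v$, and let $s$ be the minimizer in $\ell(d_v,t)$. If its unrevealed edges had noise $s$, their sum would have variance at most $d$ and, by Lemma 1(1), mean
$$\ell(d_v,t)+d_v^U(2s-1)\le\ell(d_v,t)+\sqrt{2td_v^U}\le\ell(d_v,t)+o(\tau).$$
The event $E_v=\{z_v-z_v^U\le\ell(d_v,t)+\gamma\tau\}$ would then have probability $1-o(1)$. This change of law has divergence at most $t$, so the data processing inequality gives
$$t\ge(1-o(1))\log\frac1{\Pr(E_v)}-\log2.$$
Since $E_v$ implies $v\in T$, the set $T$ can be coupled to contain an independent sample of the typical nodes with rate $\rho_0=e^{-(1+o(1))t}$.

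*Thinning.* Consider a sample of the typical nodes with rate
$$\rho_1=\frac{8(k+1)\log(n+1)}{\delta\rho n}=n^{\kappa-1+o(1)}.$$
It misses some $H$ with probability at most $(n+1)^ke^{-\rho_1\delta\rho n/4}=o(1)$. If $\rho_0\ge\rho_1$, we are done. Otherwise, choose a transversal of size at most $j$ inside this sample, and keep each sampled node with probability $\rho_0/\rho_1$. The result is a sample of rate $\rho_0$. It retains the chosen transversal with probability at least $(\rho_0/\rho_1)^j$. ∎

**Theorem 1.** Under the standing assumptions,
$$P_k^*\ \ge\ (1-o(1))\min\{1,\ n^{1-\alpha-\kappa-o(1)}\}^{k+1}.$$
In particular, $P_k^*\to1$ if $\alpha+\kappa<1$.

*Proof.* Fix attributes of coherence at most $1/2$, and take $\mathcal B$ and $\omega$ from Lemma 2. Fix $\varepsilon\in(0,1)$, put $t=(1+\varepsilon)t^*$, and take $\gamma$ from Lemma 1(4). Let $f_v=\ell(d_v,t)+2\gamma\tau$, so that $\sum_vf_v\le-2\gamma\tau n$.

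Choose a constant $C$ such that $|f_v|\le C\tau$ for all $v$ and the event $\mathcal E=\{\max_vz_v\le C\tau\}$ has probability $1-o(1)$. This is possible by Lemma 1(1), Hoeffding's inequality and (3). Define
$$K=\{\beta\in\mathcal B:\beta\ge-C\tau\mathbf 1\},\qquad H(\beta)=\{v:\beta_v+f_v<0\},\qquad \mathcal H=\{H(\beta):\beta\in K\}.$$
If $K$ is empty, Lemma 2 shows that (1) fails on $\mathcal E$. Otherwise we check the hypotheses of Lemma 3.

*The sets are large.* For $\beta\in K$, Lemma 2 and $k=o(\theta n)$ give
$$\sum_v\omega_v(\beta_v+f_v)\le24dk-2\gamma\tau n+6kC\tau\le-\gamma\tau n.$$
Each term is at least $-8C\tau$, and only terms with $v\in H(\beta)$ can be negative. So $|H(\beta)|\ge\gamma n/(8C)$.

*There are few sets.* The members of $\mathcal H$ are sign patterns of $n$ affine functions on a space of dimension at most $k$. Such a family has VC dimension at most $k$, so $|\mathcal H|\le(n+1)^k$ by the Sauer–Shelah lemma.

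*Transversals contain small transversals.* A set of nodes is a transversal exactly when the corresponding convex sets $\{\beta\in K:\beta_v+f_v\ge0\}$ have empty intersection. By Helly's theorem in $\mathcal B$, at most $k+1$ of them already have empty intersection. So we may take $j=k+1$.

Let $\mathcal F$ be the event that $\{v:z_v\le f_v\}$ is a transversal. On $\mathcal E$, any $\beta\in\mathcal B$ with $z+\beta\ge0$ belongs to $K$. On $\mathcal F$, every $\beta\in K$ has a node with $z_v+\beta_v<0$. By Lemma 2, the truth is not optimal on $\mathcal E\cap\mathcal F$.

Both events are decreasing in the independent edge signs. Harris's inequality therefore gives $\Pr(\mathcal E\cap\mathcal F)\ge\Pr(\mathcal E)\Pr(\mathcal F)$. Apply Lemma 3 and let $\varepsilon\to0$. ∎

### 3.2 Attributes that attain the bound

**Definition 3 (Bottlenecks).** Let $M=A_G-\mathbf d\mathbf d^\top/(n\bar d)$ be the modularity matrix. The graph has *at most $r$ bottlenecks* if $\lambda_{n-r}(M)\le o(d)$. It is an *expander* if this holds with $r=0$.

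A regular graph is an expander in this sense when its second largest adjacency eigenvalue is at most $o(d)$. For any graph, $M\preceq A_G$ and $\operatorname{Tr}A_G^2\le nd$ give $\lambda_{n-r}(M)\le\sqrt{nd/(r+1)}$. So every graph has at most $r$ bottlenecks once $r\gg n/d$.

The construction divides the nodes into $m$ classes. One attribute moves margin from nodes of high degree to nodes of low degree, and $m-1$ more let the classes pool their margins. The remaining $r$ attributes remove the bottlenecks.

**Theorem 2.** Suppose that the standing assumptions hold, $\alpha+\kappa>1$, and $G$ has at most $r$ bottlenecks. Let $m=k-r+1$ if $G$ is regular, and $m=k-r$ otherwise. If $m\ge1$ and $m=n^{\kappa+o(1)}$, then $P_k^*\to0$. If also $m=o(\tau)$, then
$$P_k^*\ \le\ n^{-m(\alpha+\kappa-1-o(1))}.$$

*Proof.* Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)\alpha+\kappa>1$. Put $t=(1-\varepsilon)t^*$, and take $\gamma$ from Lemma 1(4).

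*Step 1: the classes.* We construct a partition $[n]=C_1\cup\dots\cup C_m\cup F$, numbers $f_v$, and numbers $\sigma_v>0$ for $v\notin F$, with these properties:

- (a) $\mathbb E\,e^{(f_v-z_v)/\sigma_v}\le e^{-t'}$ for $v\notin F$, where $t'=(1-o(1))t$, and $z_v\ge f_v$ always for $v\in F$.
- (b) The mean $\bar f$ of the $f_v$ is at least $3\gamma\tau$.
- (c) The sum $\sum_{v\in C_j}\sigma_v$ is the same for all $j$.
- (d) The partition can be refined into cells of size at least $h$, where $h\to\infty$, on which $f$ and $\sigma$ are constant.

If $G$ is regular, take $F=\emptyset$ and any classes whose sizes differ by at most one. For $v\in C_j$, set
$$f_v=\ell(d,t)-1,\qquad \sigma_v=\sigma(d,t)\lceil n/m\rceil/|C_j|.$$
Since $1\le\sigma_v/\sigma(d,t)\le1+o(1)$, property (a) follows from Lemma 1(3) and Jensen's inequality. Property (b) follows from Lemma 1(4), and (c) and (d) are immediate.

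For general $G$, choose integers $h\to\infty$ with $hm=o(\theta n)$. Sort the nodes by degree and cut them into consecutive blocks of size $hm$, leaving a final set $F$ with $h\le|F|<h+hm$. Split each block into $m$ cells of size $h$, one for each class. On a block with smallest degree $d^-$ and largest degree $d^+$, set
$$f_v=\ell(d^-,t)-1-(d^+-d^-),\qquad \sigma_v=\sigma(d^-,t).$$
On $F$, set $f_v=-d$. Properties (c) and (d) are clear.

The margin $z_v$ is at least the sum of $d^-$ of its signs minus $d^+-d^-$, so Lemma 1(3) gives (a). By Lemma 1(2), we have $f_v\ge\ell(d_v,t)-1-2(d^+-d^-)$ on each block. The differences $d^+-d^-$ sum to at most $d$ over the blocks. Therefore
$$\sum_vf_v\ge n\Phi(t)-n-O(hmd)\ge3\gamma\tau n,$$
which is (b).

*Step 2: the attributes.* Let $w_j$ equal $\sigma_v$ at $v\in C_j$ and zero elsewhere. Define
$$\mathcal A_0=\operatorname{span}\{\bar f\mathbf 1-f,\ w_2-w_1,\ \dots,\ w_m-w_1\}.$$
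By (c), this space is orthogonal to $\mathbf 1$. Its dimension is at most $k-r$, since the first vector vanishes in the regular case. By (d), the space $\mathcal A_0+\operatorname{span}(\mathbf 1)$ has coherence at most $1/h$. Let $Q_0$ be the projection onto its orthogonal complement.

Choose $\eta\to0$ with $\lambda_{n-r}(M)\le\eta d$ and $d^{-1/2}+h^{-1/2}=o(\eta)$. Let $\mathcal A_1$ be spanned by the eigenvectors of $Q_0MQ_0$ with eigenvalue above $\eta d$. It is orthogonal to $\mathcal A_0$ and $\mathbf 1$, and it has dimension at most $r$ by the Courant–Fischer theorem. Since $\|Me_v\|=O(\sqrt d)$ and $\|M\|\le2d$, its coherence is at most
$$\max_v\frac{\|MQ_0e_v\|^2}{(\eta d)^2}\le\frac{\big(O(\sqrt d)+2d/\sqrt h\big)^2}{(\eta d)^2}=o(1).$$

Thus $\mathcal A=\mathcal A_0\oplus\mathcal A_1$ is orthogonal to $\mathbf 1$, has dimension at most $k$, and has coherence $o(1)$. We take attributes that span it. For $x\in\mathcal A^\perp$, the vector $x-Q_0x$ is a multiple of $\mathbf 1$, and $M\mathbf 1=0$. Hence
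$$x^\top Mx=x^\top Q_0MQ_0x\le\eta d\,\|x\|^2\qquad\text{for }x\in\mathcal A^\perp.\tag{4}$$

*Step 3: a dual certificate.* Define
$$\xi_j=\max_{v\in C_j}\frac{f_v-\gamma\tau-z_v}{\sigma_v},\qquad \bar\xi=\frac1m\sum_j\xi_j,\qquad W=S-\theta A_G.$$
We claim that (1) succeeds whenever $\bar\xi\le0$ and $\|W\|\le\gamma\tau$. The vector
$$b=\bar f\mathbf 1-f+\sum_j(\xi_j-\bar\xi)w_j$$
belongs to $\mathcal A$. For $v\notin F$, we have $z_v+b_v\ge\bar f-\gamma\tau-\sigma_v\bar\xi\ge2\gamma\tau$. For $v\in F$, we have $z_v+b_v\ge\bar f\ge2\gamma\tau$.

Let $\Lambda=\operatorname{diag}(z+b)-S$, so that $\Lambda\mathbf 1=b\in\mathcal A$. Given $x\in\mathcal A^\perp$, add a multiple of $\mathbf 1$ to obtain $x'\in\mathcal A^\perp$ orthogonal to $\mathbf d$. This does not change the value of the form $\Lambda$, and $x'^\top A_Gx'=x'^\top Mx'$. By (4),
$$x^\top\Lambda x=x'^\top\Lambda x'\ge(2\gamma\tau-\|W\|-\eta\tau)\|x'\|^2\ge(\gamma-\eta)\tau\|x'\|^2.$$
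So $\Lambda$ is nonnegative on $\mathcal A^\perp$ and vanishes there only on multiples of $\mathbf 1$.

Since $\sum_vb_v=0$, every feasible $Y$ satisfies
$$\langle S,\mathbf 1\mathbf 1^\top-Y\rangle=\langle\Lambda,Y\rangle\ge0.$$
Equality forces $Y=\mathbf 1\mathbf 1^\top$, which proves the claim.

*Step 4: probabilities.* We use the following result of Bandeira and van Handel [3, Corollary 3.12 and Remark 3.13]. Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $2$ in absolute value, and the variances in each row sum to at most $d$. Then its norm exceeds $C\sqrt d+x$ with probability at most $ne^{-x^2/C}$, for an absolute constant $C$. By (3),
$$\Pr(\|W\|>\gamma\tau)\le n^{-\Omega(d)}.$$

If $\bar\xi>0$, then $\sum_je^{\xi_j}>m$ by convexity. Property (a) and Markov's inequality give
$$\Pr(\bar\xi>0)\le ne^{-t'}/m\to0.$$
This proves the first assertion.

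Now let $m=o(\tau)$. We have
$$\Pr(\bar\xi>0)\le\mathbb E\prod_je^{\xi_j}\le\sum_{v_1\in C_1,\dots,v_m\in C_m}\mathbb E\prod_j\exp\frac{f_{v_j}-\gamma\tau-z_{v_j}}{\sigma_{v_j}}.$$
Fix a tuple. For each edge joining two of its nodes, replace the sign by an independent copy at one endpoint. The new margins are independent and have the original marginal laws. They differ from the old margins by at most $2m\le\gamma\tau$.

By (a), each summand is therefore at most $e^{-mt'}$. There are at most $(n/m)^m$ tuples, so
$$P_k^*\le(ne^{-t'}/m)^m+n^{-\Omega(d)}.$$
The last term is negligible because $m=o(d)$. Letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 1.** Suppose that the standing assumptions hold, and that either $G$ is an expander and $k\ge1$, or $k\gg n/d$. Then $P_k^*\to1$ if $\alpha+\kappa<1$, and $P_k^*\to0$ if $\alpha+\kappa>1$.

If moreover $\alpha+\kappa>1$ and $k=o(\tau)$, and either $G$ is regular or $k\to\infty$, then
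$$P_k^*=\left(\frac{ne^{-t^*}}{k+1}\right)^{(k+1)(1+o(1))}.$$

*Proof.* Combine Theorems 1 and 2. Take $r=0$ for an expander, and otherwise take $n/d\ll r\ll k$. ∎

## 4 Discussion

We first compare with the bound of [5]. Its dual certificate has diagonal part $z$, so the constraints act only by restricting a fixed quadratic form. Theorem 2 also uses the freedom to add a vector $b\in\mathcal A$ to the diagonal. This is why it yields gains when $\Delta=0$.

The attributes in Theorem 2 depend on the labels, as the model allows. The gain in [5] depends on the labels too, although its statement does not show this.

**Remark 2.** In the July 2020 version of [5], Theorem 1 measures the overlap of the attributes with the Fiedler vector $\pi_2$. Its proof requires $\bar y\circ\pi_2$, and the printed statement is false.

To see this, join two cliques of size $n/2$ by one edge, and let $\bar y$ be balanced on each clique. Let the single attribute equal $+1$ on one clique and $-1$ on the other. This attribute is asymptotically parallel to $\pi_2$, and $\Delta\sim n/2$. For constant $p$, the printed bound on the failure probability is then $e^{-\Omega(n)}$. However, negating one clique preserves parity and improves the objective whenever the bridge is corrupted. The failure probability is thus at least $p$. We do not use that theorem.

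### 4.1 On randomly drawn attributes

The experiments in [5] draw attributes at random from $\bar y^\perp$. We show that a fixed number of Gaussian draws falls well short of the optimum.

**Proposition 1.** Suppose that the standing assumptions hold and $k\ge1$ is fixed. Let the attributes be independent standard Gaussian vectors in $\bar y^\perp$. Suppose that $\Omega(n)$ nodes have the same degree $d_0=\Omega(d)$, and that $d_0I/\log n\to\alpha_0$. Then, with probability $1-o(1)$ over the attributes, (1) fails with probability at least
$$(1-o(1))\min\{1,n^{1-\alpha_0-o(1)}\}.$$

*Proof.* After the change of signs, the vectors of $\mathcal A$ have entries $b_v=\langle g_v,w\rangle$ for $w\in\mathbb R^k$. Here the $g_v$ are independent standard Gaussian vectors minus their sample mean. With probability $1-o(1)$:

- $\sum_vg_vg_v^\top\succeq(n/2)\,\mathrm{Id}$ and $\max_v\|g_v\|\le2\sqrt{\log n}$, so the coherence $\mu$ is $O(\log n/n)$.
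- $\min_v\langle g_v,w\rangle\le-\sqrt{\log n}$ for every $w$ in a fixed $1/4$-net of the unit sphere. Hence $\min_v\langle g_v,w\rangle\le-\frac12\|w\|\sqrt{\log n}$ for all $w$.
- The set $H=\{v:d_v=d_0,\ \|g_v\|\le(\log n)^{1/4}\}$ has size $\Omega(n)$.

In the proof of Lemma 2, we have $\zeta_v\le6d\mu=o(\tau)$ and $\|Rb-b\|_\infty\le3\mu\|b\|_\infty$. So each $\beta\in\mathcal B$ has entries
$$\beta_v=\langle g_v,w\rangle+o(\tau)+o(\|w\|).$$
Take $K$ and $\mathcal E$ as in the proof of Theorem 1. For $\beta\in K$, the second item forces $\|w\|=O(\tau/\sqrt{\log n})$. Thus $\beta_v=o(\tau)$ on $H$, uniformly over $K$.

Put $t=(1+\varepsilon)d_0I$. Lemma 1(4), applied to the constant degree sequence $d_0$, gives $\ell(d_0,t)\le-4\gamma\tau$ for some constant $\gamma>0$. On $\mathcal E$, a single node of $H$ with $z_v\le\ell(d_0,t)+2\gamma\tau$ therefore makes (1) fail. Apply Lemma 3 with $\mathcal H=\{H\}$ and $j=1$, use Harris's inequality as before, and let $\varepsilon\to0$. ∎

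### 4.2 Examples

**Regular expanders.** Here $t^*=dI$. Let $\alpha>1$ and fix $k$. Adding valid constraints never causes failure, so Theorems 1 and 2 and Proposition 1 give the following rates.

| Attributes | Failure probability |
|---|---|
| None | $n^{-(\alpha-1)+o(1)}$ |
| $k$ Gaussian attributes | $n^{-(\alpha-1)+o(1)}$ |
| Best $k$ attributes of coherence at most $1/2$ | $n^{-(k+1)(\alpha-1)+o(1)}$ |

Ordinary protected groups can attain the last rate. Suppose that the labels are balanced, $k$ is odd, and $k+1$ divides $n$. Choose the classes of Theorem 2 so that each has a single label. Then $k$ indicator attributes, each the union of one positive and one negative class, generate $\mathcal A_0$ after the change of signs. For $k=1$ this is the usual balance constraint.

**An irregular expander.** Let $G=K_{n/10,\,9n/10}$, which has $M\preceq0$ and $\Delta=0$. Let $\theta^2=c\log n/n$. Expanding the divergence near $1/2$ gives $\ell(d_v,t)=\theta d_v-(1+o(1))\sqrt{2d_vt}$, so
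$$t^*\sim\frac{\theta^2}{2}\left(\frac{\sum_vd_v}{\sum_v\sqrt{d_v}}\right)^2=\frac{9c}{80}\log n.$$

With no constraints, or a fixed number of Gaussian ones, Proposition 1 shows that (1) fails with high probability for $c<20$. One suitable attribute makes it succeed with high probability for every $c>80/9$. For $c<80/9$, it fails with high probability for any $n^{o(1)}$ attributes of coherence at most $1/2$.

## 5 Concluding remarks

We identified the best threshold that $k$ parity constraints of coherence at most $1/2$ can give the relaxation (1), namely $t^*\sim\log(n/k)$. On regular expanders we also identified the best error exponent. The power $k+1$ is the Helly number of the $k$-dimensional space of dual multipliers.

Our lower bound concerns the relaxation and is not information-theoretic: one Gaussian attribute, known exactly, almost surely leaves $\pm\bar y$ as the only fair labelings. Graphs of bounded degree lie outside our regime.

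One gap remains on expanders. For irregular degrees and fixed $k$, we place the optimal exponent between $k(\alpha-1)$ and $(k+1)(\alpha-1)$, and we do not determine its exact value.

## References

[1] E. Abbe, A. S. Bandeira, A. Bracher and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. *IEEE Trans. Network Science and Engineering*, 2014.

[2] E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Information Theory*, 2016.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

[4] K. Bello and J. Honorio. Exact inference in structured prediction. arXiv:1906.00451, 2019.

[5] K. Bello and J. Honorio. Fairness constraints can help exact inference in structured prediction. arXiv:2007.00218, 2020.

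[6] K. Bello, C. Ke and J. Honorio. A thorough view of exact inference in graphs from the degree-4 sum-of-squares hierarchy. arXiv:2102.08019, 2021.

[7] G. Calafiore and M. C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 2005.

[8] M. Esmaeili, H. M. Saad and A. Nosratinia. Semidefinite programming for community detection with side information. arXiv:2105.02816, 2021.

[9] A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015.

[10] S. Guo, E. X. Fang and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.

[11] B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. *IEEE Trans. Information Theory*, 2016.

[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

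[13] H. Lee, K. Bello and J. Honorio. On the fundamental limits of exact inference in structured prediction. arXiv:2102.08895, 2021.

[14] X. Li, Y. Chen and J. Xu. Convex relaxation methods for community detection. arXiv:1810.00315, 2018.

[15] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. arXiv:1204.1220, 2012.
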